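\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GM}{\mathcal{G}}

\begin{document}

\title{Sample Complexity of Monte Carlo Zeroth-Order Descent via One Projection Inequality: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for zeroth-order yield optimization are usually assembled from separate results on Gaussian smoothing, estimator variance, and projected descent. We give a short, self-contained proof of the $O(n/\nu^2)$ simulation bound stated by Tan et al.\ for zeroth-order Monte Carlo stochastic gradient descent (ZO-MC-SGD). One remainder controls both the bias and the variance of the estimator, and one projection inequality, used twice, gives convergence. The statement needs a correction: as printed, it is false on a box, because it evaluates the gradient mapping at the step size $\eta$. We prove it unchanged without constraints, which is the case proved in the original paper. On every closed convex set, we prove the same rate and budget with the mapping evaluated at $1/(2L)$, where $L$ is the smoothness constant. The same argument covers the printed mapping when the step is of order $1/L$ and, for the budget, the batch is of order $n/\nu$. Linear examples show that both restrictions are necessary.
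\end{abstract}

\section{Introduction}

Circuit simulators report performance values but seldom their derivatives. To optimize yield in this setting, Tan et al.~\cite{tan} introduced ZO-MC-SGD, which descends a smooth loss using paired simulations under shared process samples. Their main theorem states that $O(n/\nu^2)$ simulations bring the mean squared gradient mapping below $\nu$ on an $n$-dimensional design box, regardless of the batch size and the process dimension.

Proving such a statement raises two difficulties. First, the estimator is biased and has two sources of randomness. Second, projection turns centered noise into a drift away from the boundary, so the objective need not decrease in expectation.

Existing arguments treat these difficulties in several stages. The proof in~\cite{tan} introduces a smoothed objective, splits the estimator into two parts, and imports a moment bound for one of them. It then treats unconstrained descent and refers to~\cite{glz} for the box. That reference leaves a variance term which does not shrink with the step. The known way to avoid this term~\cite{dd,dd19} requires an envelope analysis and a further theorem to return to the gradient mapping. How much of this is needed, and what is true on the box?

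This note answers with three results:
\begin{itemize}
\item \textbf{Estimator.} Bias and variance both follow by differentiating the finite-difference remainder in the random direction. No smoothed objective appears.
\item \textbf{Sample complexity.} A single projection inequality gives the rate for the gradient mapping at every scale $\lambda\in[\eta,1/(2L)]$, with or without constraints.
\item \textbf{Correction.} The printed statement, which takes $\lambda=\eta$, fails on a box for every fixed batch size and so cannot be proved in full. We determine up to constants when it holds.
\end{itemize}

\section{Background and Related Work}

Earlier work addresses two separate tasks: bounding the error of a finite-difference direction, and following that error through a projected update.

\subsection{Zeroth-Order Gradient Estimation}

The standard analysis regards a Gaussian finite difference as an unbiased gradient of a smoothed function~\cite{ns,gl}, and~\cite{tan} follows it. The underlying fact is Gaussian integration by parts~\cite{stein}, which we apply to the remainder alone. Loginov et al.~\cite{loginov} also differentiate the central-difference remainder in the direction variable, to bound the variance of a different estimator. Ajalloeian and Stich~\cite{as} give a short analysis of unconstrained descent with a general biased estimator.

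\subsection{Projected Stochastic Descent}

Ghadimi, Lan, and Zhang~\cite{glz} bound the gradient mapping at the step size, up to a variance term that is reduced by large batches. Zheng and Lamperski~\cite[Example~1]{zl} show that this term is real for first-order stochastic gradients, using a linear objective on an interval. Our first counterexample transfers theirs to the estimator of~\cite{tan}. Our second adds the dependence on dimension and batch size.

\subsection{Moreau-Envelope Analysis}

The closest argument to ours is that of Davis and Drusvyatskiy~\cite{dd,dd19}, who removed the need for large batches by using the Moreau envelope as a potential. For smooth objectives, they combine a fixed-point identity~\cite[Lemma~2.3]{dd}, a contraction estimate for unbiased gradients~\cite[Lemma~2.7]{dd}, and a comparison between the envelope gradient and the gradient mapping~\cite[Theorem~3.5]{dl}. Their approach has been extended to zeroth-order methods through a smoothed surrogate~\cite{pk} and to biased projected descent~\cite[Appendix~C.3]{elk}.

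The potential and the fixed-point identity used below are theirs. Our simplification is to obtain the contraction and the comparison from the same inequality, with the bias absorbed by one use of convexity.

\section{Method}

We recall the iteration analyzed in~\cite[Theorem~1]{tan}. Let $\X\subseteq\mathbb{R}^n$ be nonempty, closed, and convex, with Euclidean projection $\Pi_\X$. The cases considered there are $[0,1]^n$ and $\mathbb{R}^n$. The objective is $F(x)=\E_{\xi\sim\rho}\,\ell(x,\xi)$, where $\xi\in\mathbb{R}^{d_\xi}$ is the process variable.

Starting from $x_0\in\X$, each step draws fresh, mutually independent samples $\xi^{(i)}\sim\rho$ and $v^{(i)}\sim\mathcal{N}(0,I_n)$ for $1\le i\le K$, and sets
\begin{equation}
\hat g_t=\frac1K\sum_{i=1}^K
\frac{\ell(x_t+\epsilon v^{(i)},\xi^{(i)})-\ell(x_t-\epsilon v^{(i)},\xi^{(i)})}{2\epsilon}\,v^{(i)},
\qquad
x_{t+1}=\Pi_\X(x_t-\eta\hat g_t).
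\label{eq:method}
\end{equation}
A run of $T$ steps uses $B=2KT$ simulations. Progress is measured by the gradient mapping at scale $\lambda>0$,
\[
\GM_\lambda(x)=\frac1\lambda\Big(x-\Pi_\X\big(x-\lambda\nabla F(x)\big)\Big).
\]
At every scale, its zeros are the stationary points of $F$ on $\X$, and it equals $\nabla F$ when $\X=\mathbb{R}^n$. The scale plays no role in the algorithm.

\section{Theoretical Analysis}
\label{sec:theory}

We first bound the error of the estimator, then derive the simulation budget, and finally test the printed statement on linear problems. Appendix~\ref{app:proofs} contains the proofs. The hypotheses are those of~\cite{tan}.

\begin{assumption}\label{asm}
The gradient and Hessian of $\ell(\cdot,\xi)$ are Lipschitz on $\mathbb{R}^n$, with constants $L>0$ and $L_2\ge0$, for almost all $\xi$. At each $x$, the loss is integrable and its gradient is square-integrable. For $x\in\X$,
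\[
\|\nabla F(x)\|\le G,\qquad
\E_\xi\|\nabla\ell(x,\xi)-\nabla F(x)\|^2\le\bar\sigma_g^2 .
\]
\end{assumption}

By dominated convergence, $\nabla F=\E_\xi\nabla\ell$, so $\nabla F$ is $L$-Lipschitz. We take $F^\star=\inf_\X F$ to be finite, since the bounds are otherwise vacuous, and put
\[
V_n=2(n+4)G^2+(n+4)\bar\sigma_g^2+\tfrac12L^2(n+6)^4\epsilon^2 .
\]
Theorem~1 of~\cite{tan} asserts that, for $\eta\le1/(2L)$,
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\GM_\eta(x_t)\|^2
=O\!\left(\frac{F(x_0)-F^\star}{\eta T}+\frac{L\eta}{K}V_n+L_2^2n^2\epsilon^4\right).
\label{eq:printed}
\end{equation}
It further asserts that the left side is at most $\nu$ within $B=O(n/\nu^2)$ simulations when $\eta=\Theta(\sqrt{K/(nT)})$ and
\begin{equation}
L_2^2n^2\epsilon^4\le\nu/3,\qquad \tfrac12(n+6)^4\epsilon^2\le n .
\label{eq:eps}
\end{equation}
In budget statements, $0<\nu\le1$, and constants may depend on $L$, $G$, $\bar\sigma_g$, and a fixed positive bound $\Delta\ge F(x_0)-F^\star$. The budget claim implicitly requires $K=O(n/\nu)$: the step restriction gives $K=O(nT)$, and hence $K^2=O(nB)$.

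\subsection{Estimator Error and Sample Complexity}

\begin{proposition}[Bias and variance]\label{prop:est}
Under Assumption~\ref{asm}, the estimate $\hat g$ formed at any $x\in\X$ satisfies
\[
\|\E\hat g-\nabla F(x)\|\le\beta:=\tfrac12L_2n\epsilon^2,
\qquad
\E\|\hat g-\E\hat g\|^2\le 2V_n/K .
\]
\end{proposition}

The convergence proof uses nothing else about the estimator.

\begin{theorem}[Sample complexity]\label{thm}
Under Assumption~\ref{asm}, for all $K,T\ge1$, $\epsilon>0$, and $0<\eta\le\lambda\le1/(2L)$, the iterates~\eqref{eq:method} satisfy
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\GM_\lambda(x_t)\|^2
\le9\left(\frac{F(x_0)-F^\star}{\eta T}+\frac{\eta}{\lambda K}V_n+\frac14L_2^2n^2\epsilon^4\right).
\label{eq:rate}
\end{equation}
Suppose also that~\eqref{eq:eps} holds and $\lambda=1/(2L)$. Put $V=2(n+4)G^2+(n+4)\bar\sigma_g^2+L^2n$ and $K_\nu=\lceil72V/\nu\rceil$. For every $1\le K\le K_\nu$, the choices
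\begin{equation}
\eta=\frac{K}{2LK_\nu},\qquad T=\left\lceil\frac{72\Delta}{\eta\nu}\right\rceil
\label{eq:param}
\end{equation}
satisfy $\eta=\Theta(\sqrt{K/(nT)})$ and make the left side of~\eqref{eq:rate} at most $\nu$, using
\begin{equation}
B\le(2+288L\Delta/\nu)K_\nu=O(n/\nu^2)
\label{eq:budget}
\end{equation}
simulations. This bound involves neither $K$ nor $d_\xi$. Any other rule $\eta=\Theta(\sqrt{K/(nT)})$ with $\eta\le1/(2L)$ gives a budget of the same order.
\end{theorem}

Three special cases relate Theorem~\ref{thm} to the printed statement.
\begin{enumerate}
\item \emph{No constraints.} Take $\lambda=1/(2L)$. Since $\GM_\lambda=\GM_\eta=\nabla F$, both~\eqref{eq:printed} and the budget hold exactly as printed.
\item \emph{Constraints, fixed scale.} On any $\X$, both hold with $\GM_{1/(2L)}$ in place of $\GM_\eta$. The algorithm, hypotheses, step range, and right side are unchanged, and $K=1$ is allowed.
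\item \emph{Constraints, printed scale.} Taking $\lambda=\eta$ gives~\eqref{eq:printed} with implied constant $9/(L\eta)$. Thus~\eqref{eq:printed} holds as printed for steps of order $1/L$. The printed budget holds for $K=K_\nu=\Theta(n/\nu)$, because~\eqref{eq:param} then gives $\eta=1/(2L)$.
\end{enumerate}

\subsection{Synthetic Counterexamples on the Box}

Two linear problems show that the restrictions in the third case are necessary. Neither is used in the proof of Theorem~\ref{thm}.

\textbf{S1 (one design variable).}
Following~\cite[Example~1]{zl}, we place the minimizer on the boundary. Let $\X=[0,1]$, $x_0=1$, and $\ell(x,\xi)=\xi x$ with $\xi\sim\mathcal{N}(1,1)$. Assumption~\ref{asm} holds with $L=G=\bar\sigma_g=1$ and $L_2=0$. Here
\[
F(x)=x,\qquad \GM_\eta(x)=\min\{1,x/\eta\},\qquad
\hat g_t=\frac1K\sum_{i=1}^K\xi^{(i)}\big(v^{(i)}\big)^2 .
\]
The probability $q_K$ that $\hat g_t\le-1$ depends only on $K$. It is positive, because the event occurs whenever all $\xi^{(i)}\le-1$ and all $|v^{(i)}|\ge1$. For $\eta\le1/2$, this event forces $x_{t+1}\ge\eta$ and hence $\GM_\eta(x_{t+1})=1$. Since also $\GM_\eta(x_0)=1$,
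\[
\frac1T\sum_{t=0}^{T-1}\E|\GM_\eta(x_t)|^2\ge q_K
\qquad\text{for all }T,\ \epsilon,\text{ and }\eta\le1/2 .
\]
For fixed $K$ and $\epsilon$, the right side of~\eqref{eq:printed} tends to zero when $\eta=\sqrt{K/T}$ and $T\to\infty$. Therefore~\eqref{eq:printed} is false, and no budget reaches an accuracy $\nu<q_K$. Letting $T\to\infty$ at fixed $\eta$ shows that the implied constant must be at least $Kq_K/(L\eta V_1)$. The factor $1/(L\eta)$ in the third case thus has the correct order.

\textbf{S2 (many design variables).}
Repeating this effect in every coordinate identifies the batch size that the printed mapping requires.

\begin{proposition}[Error floor at the printed scale]\label{prop:floor}
There is an absolute constant $c>0$ with the following property. For all $n$ and $K$, some linear loss and starting point on $[0,1]^n$ satisfy Assumption~\ref{asm} with $L=G=\bar\sigma_g=\Delta=1$ and $L_2=0$, while
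\[
\E\|\GM_\eta(x_t)\|^2\ge c\min\{1,n/K\}
\qquad\text{for all }t,\ \epsilon,\text{ and }\eta\le1/2 .
\]
\end{proposition}

Guaranteeing accuracy $\nu<c$ for $\GM_\eta$ therefore requires $K\ge cn/\nu$, which matches $K_\nu$ up to a constant.

\section{Discussion}

The proof uses only Taylor's formula, elementary Gaussian integrals, and basic properties of projection. Relative to~\cite{tan}, it removes the smoothed objective, the split into mean and process terms, the moment bound of~\cite{ns}, and the appeal to~\cite{glz}. Relative to a repair based on~\cite{dd}, it removes the hypomonotonicity calculation, the derivative of the envelope, and the comparison theorem of~\cite{dl}. The constrained and unconstrained cases need no separate arguments.

The counterexamples concern how stationarity is measured. Noise keeps the iterates at a distance of order $\eta$ from an active face, and $\GM_\eta$ divides that distance by $\eta$. A fixed scale avoids this magnification, so small batches remain justified. Like the theorem in~\cite{tan}, our result concerns the surrogate $F$ and the plain update~\eqref{eq:method}. It does not cover yield itself or the Adam variant used in their experiments.

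\section{Conclusion}

One remainder and one projection inequality prove the $O(n/\nu^2)$ budget for ZO-MC-SGD. The original statement holds unchanged without constraints. On a box, it holds once stationarity is measured at scale $1/(2L)$, whereas the printed scale requires batches of order $n/\nu$.

\appendices
\section{Proofs of Section~\ref{sec:theory}}
\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:est}}

Fix $x$ and $\xi$, and let $a=\nabla\ell(x,\xi)$. Write the difference quotient in~\eqref{eq:method} as $a^\top v+r(v)$. Then $r(0)=0$ and
\[
\nabla r(v)=\tfrac12\big[\nabla\ell(x+\epsilon v,\xi)+\nabla\ell(x-\epsilon v,\xi)\big]-\nabla\ell(x,\xi).
\]
The Lipschitz gradient gives $\|\nabla r(v)\|\le L\epsilon\|v\|$, and hence $|r(v)|\le\frac12L\epsilon\|v\|^2$. The Lipschitz Hessian gives $\|\nabla r(v)\|\le\frac12L_2\epsilon^2\|v\|^2$, because the Taylor terms $\pm\epsilon\nabla^2\ell(x,\xi)v$ cancel.

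\emph{Bias.} Both $r$ and $\nabla r$ grow polynomially, so Gaussian integration by parts gives
\[
\E_v\big[(a^\top v+r(v))v\big]=a+\E_v\nabla r(v).
\]
The last term has norm at most $\frac12L_2\epsilon^2\,\E\|v\|^2=\beta$. Averaging over $\xi$ proves the first bound.

\emph{Variance.} We have $\E_v[(a^\top v)^2\|v\|^2]=(n+2)\|a\|^2$, $\E\|v\|^6=n(n+2)(n+4)$, and $\E_\xi\|a\|^2\le G^2+\bar\sigma_g^2$. Since $(a^\top v+r)^2\le2(a^\top v)^2+2r^2$,
\[
\E\big\|(a^\top v+r(v))v\big\|^2
\le2(n+2)(G^2+\bar\sigma_g^2)+\tfrac12L^2\epsilon^2n(n+2)(n+4)\le2V_n .
\]
The mean of $K$ independent copies therefore has variance at most $2V_n/K$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm}}

For $x\in\X$, define
\[
\Phi(x)=\min_{y\in\X}\Big\{F(y)+\frac1{2\lambda}\|x-y\|^2\Big\}.
\]
The minimum is attained because $F$ is continuous and bounded below on the closed set $\X$. Also, $F^\star\le\Phi(x)\le F(x)$.

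\emph{Projection inequality.} Fix $x\in\X$ and a minimizer $p$. Put $u=(x-p)/\lambda$ and $w=\nabla F(x)-\nabla F(p)$, so that $\|w\|\le L\lambda\|u\|\le\frac12\|u\|$. Optimality gives $\langle u-\nabla F(p),y-p\rangle\le0$ for all $y\in\X$. Equivalently, $p=\Pi_\X(p+hu-h\nabla F(p))$ for every $h>0$. Since $\Pi_\X$ is nonexpansive, every $h>0$ and $e\in\mathbb{R}^n$ satisfy
\begin{equation}
\big\|\Pi_\X\big(x-h(\nabla F(x)+e)\big)-p\big\|\le\|(\lambda-h)u-h(w+e)\| .
\label{eq:key}
\end{equation}

\emph{Stationarity.} With $h=\lambda$ and $e=0$, inequality~\eqref{eq:key} reads $\|\GM_\lambda(x)-u\|\le\|w\|$. Hence $\|\GM_\lambda(x)\|\le\frac32\|u\|$.

\emph{Descent.} Now take $h=\eta$ and $e=\hat g-\nabla F(x)$. Write $b=\E e$ and $x^+=\Pi_\X(x-\eta\hat g)$. Squaring~\eqref{eq:key} and separating mean from variance by Proposition~\ref{prop:est},
\begin{align*}
\E\|x^+-p\|^2
&\le\|(\lambda-\eta)u-\eta(w+b)\|^2+2\eta^2V_n/K\\
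&\le\|x-p\|^2-\lambda\eta\big(\|u\|^2-\|w+b\|^2\big)+2\eta^2V_n/K .
\end{align*}
The second line is convexity of $\|\cdot\|^2$ with weights $1-\eta/\lambda$ and $\eta/\lambda$. Moreover, $\|w+b\|^2\le\frac12\|u\|^2+2\beta^2$, so
\[
\|u\|^2-\|w+b\|^2\ge\tfrac12\|u\|^2-2\beta^2\ge\tfrac29\|\GM_\lambda(x)\|^2-2\beta^2 .
\]
Using $y=p$ as a candidate in the definition of $\Phi(x^+)$ now gives
\[
\E\,\Phi(x^+)\le\Phi(x)-\frac\eta9\|\GM_\lambda(x)\|^2+\eta\beta^2+\frac{\eta^2V_n}{\lambda K}.
\]
This holds for every $x\in\X$ and no longer involves $p$. Apply it conditionally on $x_t$, take expectations, and sum over $0\le t<T$. As $\Phi(x_0)-\E\,\Phi(x_T)\le F(x_0)-F^\star$, dividing by $\eta T/9$ proves~\eqref{eq:rate}.

\emph{Budget.} Under~\eqref{eq:eps}, we have $V_n\le V=\Theta(n)$ and $9\beta^2\le3\nu/4$. With $\lambda=1/(2L)$ and~\eqref{eq:param}, the other two terms of~\eqref{eq:rate} contribute at most $9\Delta/(\eta T)\le\nu/8$ and $9V/K_\nu\le\nu/8$. The cost is $2KT\le2K+288L\Delta K_\nu/\nu$, which gives~\eqref{eq:budget}. Also $\eta=\Theta(K\nu/n)$ and $T=\Theta(n/(K\nu^2))$, so $\eta=\Theta(\sqrt{K/(nT)})$. For any admissible step of this order, the same two terms are $O(\sqrt{n/(KT)})$, so $KT$ of order $n/\nu^2$ suffices. \hfill$\square$

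\medskip
\emph{Remark on constants.} The theorem in~\cite{tan} is stated with $O(\cdot)$, but its unconstrained proof records the constants $(4,2,\frac32)$ in~\eqref{eq:printed}. Proposition~\ref{prop:est} also recovers these, by the calculation of~\cite{as}. If $\X=\mathbb{R}^n$ and $m=\E\hat g$, then smoothness and $L\eta\le1$ give
\[
\E F(x^+)-F(x)\le-\eta\langle\nabla F(x),m\rangle+\frac\eta2\|m\|^2+\frac{L\eta^2V_n}{K}
=-\frac\eta2\|\nabla F(x)\|^2+\frac\eta2\|b\|^2+\frac{L\eta^2V_n}{K}.
\]
Summing yields the constants $(2,2,\frac14)$.

\subsection*{Proof of Proposition~\ref{prop:floor}}

Let $\xi\sim\mathcal{N}(0,1)$, and let $\mathbf 1$ be the all-ones vector. For one batch and a coordinate $j$, define
\[
Y_j=\frac1K\sum_{i=1}^K\xi^{(i)}v_1^{(i)}v_j^{(i)},
\qquad
Z_j=\frac1K\sum_{i=1}^K\big(\mathbf 1^\top v^{(i)}\big)v_j^{(i)} .
\]
The probability that $Y_j\le-2/\sqrt K$ depends only on $K$ and on whether $j=1$. It is positive for each $K$ and has a positive limit by the central limit theorem. It is therefore at least an absolute constant $q\in(0,1)$. Each summand of $Z_j$ has mean $1$ and variance $n+1$, so $\E Z_j^2=1+(n+1)/K$.

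Set
\[
\mu=\sqrt{\frac{q}{6\max\{n,K\}}},\qquad
\ell(x,\xi)=\xi\,[x]_1+\mu\mathbf 1^\top x,\qquad x_0=\mu\mathbf 1,
\]
where $[x]_j$ denotes the $j$th coordinate. Since $n\mu^2\le1$, the stated constants are valid. For this loss,
\[
[\hat g_t]_j=Y_j+\mu Z_j,\qquad [\GM_\eta(x)]_j=\min\{\mu,[x]_j/\eta\}.
\]
Markov's inequality gives $\mathbb{P}(|\mu Z_j|>1/\sqrt K)\le\mu^2(K+n+1)\le q/2$. Hence, with probability at least $q/2$, we have $[\hat g_t]_j\le-1/\sqrt K\le-\mu$. On this event, $[x_{t+1}]_j\ge\eta\mu$ and so $[\GM_\eta(x_{t+1})]_j=\mu$. Also $[\GM_\eta(x_0)]_j=\mu$. Summing over coordinates gives, for every $t$,
\[
\E\|\GM_\eta(x_t)\|^2\ge\frac q2\,n\mu^2=\frac{q^2}{12}\min\{1,n/K\}.
\]
This proves the claim with $c=q^2/12$. \hfill$\square$

\end{document}
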